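\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,square]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\Dmax}{D_{\max}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Id}{Id}

\begin{document}
\title{Straight, with a Twist: A Short Proof of the Sharp Straightness Thresholds for Two-Step Rectified Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rectified flow (RF) is a generative method that is retrained on its own output in order to straighten its trajectories. Pham, Roy, Rinaldo and Sarkar recently found the thresholds below which two steps always suffice: condition number $e^{4\pi}$ for smooth, strongly log-concave targets, and squared mean separation $16\pi\sigma^2$ for isotropic Gaussian mixtures. Most of their proof goes into showing that these constants are sharp in every dimension $d\ge3$.

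We give a short, self-contained proof of both thresholds and of their sharpness. The new ingredient is a log-concave target obtained by rotating a planar random vector through an angle that depends on an independent Gaussian height. Along the axis of rotation the posterior factorizes exactly. This removes the zero-temperature limit, the convex gluing and the comparison of flows used in the original argument.
\end{abstract}

\noindent\textbf{Keywords:} rectified flows; straight couplings; heat flow map; log-concavity; Gaussian mixtures.

\section{Introduction}\label{sec:intro}

Many generative models turn Gaussian noise into data by integrating an ordinary differential equation (ODE). The integration is cheapest when the trajectories are straight lines, and rectified flow \citep{liu} is designed to produce such trajectories by iteration. In experiments, two iterations already come close.

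\paragraph*{Rectified flows}
Let $X_0\sim\gamma_d:=\cN(0,I_d)$ and $X_1\sim p_1$ be independent, and put $X_t=(1-t)X_0+tX_1$. The first step, 1-RF, is the flow
\begin{equation}\label{eq:rf}
\partial_t\Phi_t(x)=v_t(\Phi_t(x)),\qquad \Phi_0(x)=x,\qquad v_t(x)=\E[X_1-X_0\mid X_t=x].
\end{equation}
The second step, 2-RF, repeats the construction with $(X_0,\Phi_1(X_0))$ in place of $(X_0,X_1)$. We consider two classes of targets. The first consists of the densities
\begin{equation}\label{eq:lc}
p_1\propto e^{-V},\qquad V\in C^2(\R^d),\qquad mI\preceq\nabla^2V\preceq LI,\qquad 0<m\le L.
\end{equation}
The second consists of the isotropic Gaussian mixture models (GMMs)
\begin{equation}\label{eq:gmm}
p_1=\sum_{j=1}^K\pi_j\,\cN(\mu_j,\sigma^2I),\qquad \pi_j>0,\qquad \Dmax:=\max_{i,j}|\mu_i-\mu_j|.
\end{equation}

The main result of \citet[Theorems 3.2, 3.3, 4.1 and 4.2]{prrs} is that 2-RF is straight if $L/m<e^{4\pi}$ or $\Dmax^2<16\pi\sigma^2$, respectively, and that neither constant can be increased when $d\ge3$. Their proof of sufficiency is short. Their proof of sharpness takes over thirty-five pages, most of them for the log-concave class. We reprove all four theorems, under the same numbers. The savings are as follows.

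\begin{enumerate}
\item \emph{An exact posterior.} The original log-concave example is analyzed by constructing a limiting nonlinear flow at zero temperature and proving $C^1$ convergence of the endpoint maps (their Appendices D.3 and G). In our example, each point of the symmetry axis is at rest after a change of variables, and its posterior is a product measure in rotated coordinates. Dominated convergence then gives the coefficients of the linearized flow.

\item \emph{A standard Gaussian outside a tube.} Our potential equals $|y|^2/2$ away from the axis, and a logarithmic cutoff replaces their gluing construction (Lemma D.1 and Appendix D.2). The rescaled velocity is then bounded by inspection, so no comparison with a Gaussian flow (their Lemma D.3) is needed.

\item \emph{One argument for both classes.} Both counterexamples follow from Proposition~\ref{prop:turn}. For the mixture, which is theirs, tying the parameters together reduces the concentration estimate (their Lemma H.4) to a union bound.
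\end{enumerate}

We retain three further ideas of \citet{prrs}: the bound on the rotation of a difference of trajectories, the negative determinant as a certificate of non-straightness, and the linear ODE that makes a half-turn. Each is proved below. Beyond textbook analysis, we use only the two classical covariance inequalities stated in \eqref{eq:BL}. The statistical procedures in their Section~5 are a separate matter and are not treated here.

\medskip
\noindent\textbf{Notation.} We write $|\cdot|$ for the Euclidean and operator norms, $D$ for the Jacobian in the space variable, and $\preceq$ for the order on symmetric matrices. The matrix $R_\theta$ is the rotation of $\R^2$ by the angle $\theta$. In the counterexamples, a point of $\R^3$ is written $(x,z)$, with horizontal part $x\in\R^2$ and height $z\in\R$. The \emph{axis} is the line $x=0$.

\section{Background and Preliminaries}

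\subsection{Straight couplings}

Let $H_t=(1-t)\Id+t\Phi_1$ be the chord map.

\begin{defi}[\citealp{liu}]\label{def:straight}
Let $t$ be uniform on $(0,1)$ and independent of $X_0$. We say that \emph{2-RF is straight} for $p_1$ if, almost surely,
\[
\E[\Phi_1(X_0)-X_0\mid t,H_t(X_0)]=\Phi_1(X_0)-X_0 .
\]
\end{defi}

This is the definition used by \citet{prrs}. It says that the chords $t\mapsto H_t(X_0)$ solve the ODE of the second step. Since $\Phi_1(x)-x=(H_t(x)-x)/t$, it is equivalent to the following property:
\begin{equation}\label{eq:recover}
X_0\text{ is almost surely equal to a Borel function of }(t,H_t(X_0)).
\end{equation}

\subsection{The rescaled flow}

Write $X_1=\sigma Y$, where the scale $\sigma>0$ is ours to choose, and let $f$ be the density of $Y$ with respect to $\gamma_d$. For $a\in[0,1]$ and $q\in\R^d$, define
\begin{equation}\label{eq:b}
b_a(q)=\frac{\E\,\nabla f(aq+\sqrt{1-a^2}\,X_0)}{\E\, f(aq+\sqrt{1-a^2}\,X_0)}.
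\end{equation}
For $a<1$, Bayes' rule shows that the posterior law of $Y$ given $aY+\sqrt{1-a^2}\,X_0=q$ is
\begin{equation}\label{eq:post}
\nu_{a,q}(dy)\propto f(y)\exp\Big(-\frac{|y-aq|^2}{2(1-a^2)}\Big)\,dy .
\end{equation}
For $k>0$, put
\begin{equation}\label{eq:beta}
\beta_k(a)=\frac{(1-k)a}{k+(1-k)a^2},\qquad\text{so that}\qquad \int_0^1\beta_k(a)\,da=-\tfrac12\log k .
\end{equation}
The next lemma collects known facts about $b$. They are proved in Appendix~\ref{app:flow}.

\begin{lemma}\label{lem:flow}
Let $p_1$ be of the form \eqref{eq:lc} or \eqref{eq:gmm}.
\begin{enumerate}
\item[(a)] The maps $b$ and $Db$ are continuous on $[0,1]\times\R^d$. For $a<1$,
\begin{equation}\label{eq:Db}
b_a(q)=\int\frac{y-aq}{1-a^2}\,\nu_{a,q}(dy),\qquad
Db_a(q)=\frac{a\Cov(\nu_{a,q})}{(1-a^2)^2}-\frac{aI}{1-a^2}.
\end{equation}
\item[(b)] If the law of $Y$ satisfies \eqref{eq:lc}, then $\beta_L(a)I\preceq Db_a(q)\preceq\beta_m(a)I$.
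\item[(c)] If $Y\sim\sum_j\pi_j\cN(\mu_j,I)$, then $b_a(q)=\E\mu_J$ and $Db_a(q)=a\Cov(\mu_J)$, where
\begin{equation}\label{eq:tilt}
\mathbb P(J=j)\propto\pi_j\exp\big(a\,q\cdot\mu_j-\tfrac12a^2|\mu_j|^2\big).
\end{equation}
\item[(d)] The ODE $\partial_aq_a=b_a(q_a)$, $q_0(x)=x$, has a unique solution on $[0,1]$. Its endpoint map $T=q_1$ satisfies $\Phi_1=\sigma T$. Multiplying $X_1$ by a positive constant does not affect whether 2-RF is straight.
\end{enumerate}
\end{lemma}

\paragraph*{Related work}
The map $T$ is the heat flow map of \citet{km}, written in the time variable of the F\"ollmer flow \citep{dai}. The formula and bounds for $Db$ appear in \citet[Lemmas 4 and 5]{ms}, where they yield Lipschitz estimates. Both counterexamples below are log-Lipschitz perturbations of $\gamma_d$, a class for which this map was studied by \citet{fms}. The behavior of RF under scaling is discussed by \citet{hcd}. Non-commuting Jacobians were used by \citet{tanana} and \citet{ls} to show that heat flow maps need not be optimal transport maps.

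On straightness itself, \citet{bansal} identified the role of the invertibility of $H_t$ and treated GMMs with $\Dmax^2\le4\sigma^2$. Their condition amounts to monotonicity of $\Phi_1$, which can fail \citep{pierret}. The work of \citet{prrs} is the closest to ours, and it contains the only earlier proof of the sharp thresholds that we know.

\section{Rotation and straightness}\label{sec:straight}

\subsection{A bound on the rotation}

Two chords can meet only if the difference of the two trajectories has reversed its direction. That direction turns at a speed of at most half the spectral spread of $Db$.

\begin{thm}\label{thm:rot}
In the setting of Lemma~\ref{lem:flow}, suppose that $\alpha_-(a)I\preceq Db_a(q)\preceq\alpha_+(a)I$ for all $a$ and $q$, where $\alpha_\pm$ are continuous and $\int_0^1(\alpha_+-\alpha_-)\le2\pi$. Then 2-RF is straight.
\end{thm}

The proof, in Appendix~\ref{app:straight}, is the argument of \citet[Theorem 3.1 and Proposition 5.1]{prrs}.

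\subsection{Straightness for log-concave targets and isotropic GMMs}

The bounds in Lemma~\ref{lem:flow} now give the two thresholds in every dimension, with the boundary values included.

\begin{thm}\label{thm:lc}
If $p_1$ satisfies \eqref{eq:lc} with $L/m\le e^{4\pi}$, then 2-RF is straight.
\end{thm}

\begin{thm}\label{thm:gmm}
If $p_1$ satisfies \eqref{eq:gmm} with $\Dmax^2\le16\pi\sigma^2$, then 2-RF is straight.
\end{thm}

\section{Sharpness of the thresholds}\label{sec:sharp}

\subsection{Two criteria for non-straightness}

In this subsection $\sigma=1$, so that $\Phi_1=T$. The first criterion is a version of \citet[Proposition 4.1]{prrs}. It expresses the fact that a map at bounded distance from the identity has degree one.

\begin{prop}\label{prop:fold}
Suppose that $T$ is smooth, $T-\Id$ is bounded, and $\det DH_t(x_*)<0$ for some $x_*\in\R^d$ and some $t\in(0,1)$. Then 2-RF is not straight.
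\end{prop}

The second criterion produces such a point from a rotating stretch. Call a target $f\gamma_3$ in one of our two classes \emph{axial} if $f$ is smooth, $f(-x,z)=f(x,z)$, and $\nabla\log f$ and each of its derivatives are bounded. For such a target, $b_a$ commutes with the map $(x,z)\mapsto(-x,z)$. Hence the flow preserves the axis, and on the axis $Db_a$ is block diagonal, with a $2\times2$ \emph{horizontal block} and a scalar vertical block.

Given continuous functions $\alpha_\pm$ on $[0,1]$ with $S:=\int_0^1(\alpha_+-\alpha_-)>0$, set
\begin{equation}\label{eq:A}
\theta(a)=\frac\pi S\int_0^a(\alpha_+-\alpha_-),\qquad
A(a)=R_{\theta(a)}\diag\big(\alpha_+(a),\alpha_-(a)\big)R_{-\theta(a)}.
\end{equation}

\begin{prop}\label{prop:turn}
Suppose that $S>2\pi$. For each large $n$, let $f_n\gamma_3$ be an axial target, and let $A_n(a)$ be the horizontal block of $Db_a(q_a)$ along one of its trajectories on the axis. Assume that $\sup_{n,a}|A_n(a)|<\infty$ and that $A_n(a)\to A(a)$ for each $a\in(0,1)$. Then, for all large $n$ and all $d\ge3$, 2-RF is not straight for $(f_n\gamma_3)\otimes\gamma_{d-3}$.
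\end{prop}

Both propositions are proved in Appendix~\ref{app:criteria}. To apply the second, we need targets that nearly attain the bounds of Theorem~\ref{thm:rot}, with eigenvectors that turn on schedule. In both examples the height serves as a clock: under the posterior at time $a$, a suitable multiple of it is close to $a$.

\subsection{Non-straight couplings for strongly log-concave targets}

\begin{thm}\label{thm:nslc}
Let $d\ge3$ and $0<m<L$ with $L/m>e^{4\pi}$. There is $V\in C^\infty(\R^d)$ with $mI\preceq\nabla^2V\preceq LI$ such that 2-RF is not straight for $p_1\propto e^{-V}$.
\end{thm}

In particular, $L/m$ may be taken in $(e^{4\pi},e^{4\pi}+\varepsilon)$ for any $\varepsilon>0$. In dimension three, the target is the law of
\[
Y=\big(R_{\theta(Z/N)}W,\;Z\big),
\]
where $Z\sim\cN(0,1)$, the vector $W\in\R^2$ is independent of $Z$, and $N$ is large. The density of $W$ is an elongated Gaussian on a large disc and a multiple of the standard Gaussian far away. For an observation on the axis, the likelihood depends only on $|W|$ and $Z$, and it factorizes. Thus $W$ and $Z$ remain independent under the posterior. The proof is in Appendix~\ref{app:lc}.

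\subsection{Non-straight couplings for Gaussian mixtures}

\begin{thm}\label{thm:nsgmm}
Let $d\ge3$, $\sigma>0$ and $\varepsilon>0$. There is a mixture \eqref{eq:gmm} with $K\ge4$ and $16\pi<\Dmax^2/\sigma^2<16\pi+\varepsilon$ for which 2-RF is not straight.
\end{thm}

The means lie in antipodal pairs on a very flat double helix, as in \citet{prrs}. The proof is in Appendix~\ref{app:gmm}.

\section{Conclusion}

Both thresholds are the parameter values at which the integrated spectral spread of $Db$ can reach $2\pi$. Up to that value, chords can meet at no more than one time. Beyond it, slowly twisting a planar target that nearly attains the spread reverses the horizontal directions and folds the chord map. The twist uses a third coordinate, so this proof, like the original, does not address sharpness for $d=2$.

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:flow}}\label{app:flow}

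(a) In both classes, $f$ is positive and $f,\nabla f,\nabla^2f$ are $O(e^{c|y|^2})$ for some $c\in(0,1/2)$. Since $|aq+\sqrt{1-a^2}\,x|^2\le|q|^2+|x|^2$, dominated convergence lets us differentiate \eqref{eq:b} in $q$ and shows that $b$ and $Db$ are continuous. Gaussian integration by parts in the numerator of \eqref{eq:b} gives the first formula in \eqref{eq:Db}. Up to normalization, $\nu_{a,q}$ depends on $q$ through the factor $\exp(a\,q\cdot y/(1-a^2))$. The Jacobian of its mean is therefore $a\Cov(\nu_{a,q})/(1-a^2)$, which gives the second formula.

(b) The Brascamp--Lieb and Cram\'er--Rao inequalities \citep{bl,cp} give the following for a probability density $\nu\propto e^{-U}$ on $\R^d$ and constants $0<k_1\le k_2$:
\begin{equation}\label{eq:BL}
k_1I\preceq\nabla^2U\preceq k_2I\quad\Longrightarrow\quad k_2^{-1}I\preceq\Cov(\nu)\preceq k_1^{-1}I .
\end{equation}
For $\nu=\nu_{a,q}$ we have $\nabla^2U=\nabla^2V+\frac{a^2}{1-a^2}I$. The claim for $a<1$ follows from \eqref{eq:Db} and the identity
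\begin{equation}\label{eq:id}
\frac a{(1-a^2)^2}\Big(k+\frac{a^2}{1-a^2}\Big)^{-1}-\frac a{1-a^2}=\beta_k(a).
\end{equation}
It extends to $a=1$ by continuity.

(c) Here $f(y)=\sum_j\pi_j\exp(y\cdot\mu_j-|\mu_j|^2/2)$. The $j$th term contributes the weight in \eqref{eq:tilt} to the denominator of \eqref{eq:b}, and $\mu_j$ times that weight to the numerator. So $b_a(q)=\E\mu_J$, and differentiating in $q$ gives $a\Cov(\mu_J)$.

(d) Both classes are closed under scaling. For \eqref{eq:lc}, $Db$ is bounded by (b). For \eqref{eq:gmm} we always let the scale $\sigma$ be the standard deviation of the components, and $Db$ is bounded by (c). Hence the flow $q_a$ exists and is unique. Put
\[
\rho(t)=\sqrt{(1-t)^2+\sigma^2t^2},\qquad a(t)=\sigma t/\rho(t),\qquad Q_a=aY+\sqrt{1-a^2}\,X_0 .
\]
Then $X_t=\rho(t)Q_{a(t)}$ and $\partial_aQ_a=(Y-aQ_a)/(1-a^2)$. Differentiate $X_t$ in $t<1$, condition on $X_t$, and use \eqref{eq:Db}. This gives
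\[
v_t(\rho q)=\rho'q+\rho a'\,b_a(q).
\]
So the unique solution of \eqref{eq:rf} is $\Phi_t=\rho(t)q_{a(t)}$, and $\Phi_1=\sigma T$. Finally, $H_t=\sigma t\,(T+\lambda\Id)$ with $\lambda=(1-t)/(\sigma t)$. Thus \eqref{eq:recover} says that $x$ is a Borel function of $(\lambda,T(x)+\lambda x)$ for Lebesgue-almost every $(\lambda,x)\in(0,\infty)\times\R^d$. This property depends on the law of $Y$ and not on $\sigma$. \hfill$\square$

\section{Proof of the results in Section~\ref{sec:straight}}\label{app:straight}

\noindent\textbf{Proof of Theorem~\ref{thm:rot}.}
Put $c=(\alpha_++\alpha_-)/2$ and $r=(\alpha_+-\alpha_-)/2$. Fix $x\ne y$ and let $\delta(a)=q_a(y)-q_a(x)$. Then $\delta'=\bar A\delta$, where $\bar A(a)$ is the average of $Db_a$ over the segment from $q_a(x)$ to $q_a(y)$. In particular $\delta$ never vanishes, and $|\bar A-cI|\le r$. For $e=\delta/|\delta|$ we have the orthogonal decomposition $(\bar A-cI)e=e'+((\log|\delta|)'-c)\,e$. Hence
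\[
|e'|^2+\big((\log|\delta|)'-c\big)^2\le r^2 .
\]
Suppose that $H_t(x)=H_t(y)$ for some $t\in(0,1)$. Then $\delta(1)=-\frac{1-t}{\sigma t}\delta(0)$, so $e$ joins antipodal points of the unit sphere, and
\[
\pi\le\int_0^1|e'|\le\int_0^1r\le\pi .
\]
Therefore $|e'|=r$ and $(\log|\delta|)'=c$ throughout, which gives $\frac{1-t}{\sigma t}=\exp\int_0^1c$. This equation has one solution $t_0$, which does not depend on $x$ and $y$. So $(t,x)\mapsto(t,H_t(x))$ is a continuous injection on $((0,1)\setminus\{t_0\})\times\R^d$. That set is a countable union of compact sets, so the inverse is Borel and \eqref{eq:recover} holds. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:lc}.}
Take $\sigma=1$, $\alpha_+=\beta_m$ and $\alpha_-=\beta_L$. By \eqref{eq:beta}, $\int_0^1(\alpha_+-\alpha_-)=\frac12\log(L/m)\le2\pi$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:gmm}.}
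By scaling, assume $\sigma=1$. The projection of $\mu_J$ on a unit vector lies in an interval of length $\Dmax$, so its variance is at most $\Dmax^2/4$. By Lemma~\ref{lem:flow}(c) we may take $\alpha_-=0$ and $\alpha_+(a)=a\Dmax^2/4$. Then $\int_0^1(\alpha_+-\alpha_-)=\Dmax^2/8\le2\pi$. \hfill$\square$

\section{Proofs of Propositions~\ref{prop:fold} and \ref{prop:turn}}\label{app:criteria}

\noindent\textbf{Proof of Proposition~\ref{prop:fold}.}
Suppose that \eqref{eq:recover} holds. The inequality $\det DH_t(x_*)<0$ persists on an interval of times. By Fubini's theorem, there are a time $t$ in that interval and a Borel map $g$ such that $F:=H_t$ satisfies $g(F(x))=x$ for almost every $x$. Choose an open set $U\ni x_*$ on which $F$ is a diffeomorphism onto its image and $\det DF<0$. Let $\varphi$ be a smooth probability density with compact support in $F(U)$. We claim that
\begin{equation}\label{eq:deg}
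\int_{\R^d}\varphi(F(x))\det DF(x)\,dx=1 .
\end{equation}

We follow \citet{lax} and \citet{taylor}. Let $C=\sup|F-\Id|$. Take a smooth, compactly supported $\eta:\R^d\to[0,1]$ that equals $1$ on an open ball containing all points within distance $C$ of $\supp\varphi$. Replacing $F$ by $\tilde F=\Id+\eta\,(F-\Id)$ does not change the integrand in \eqref{eq:deg}, because both integrands vanish outside that ball. Write $\varphi\,dy_1\wedge\dots\wedge dy_d=d\omega$, where $\omega=\big(\int_{-\infty}^{y_1}\varphi(s,y_2,\dots,y_d)\,ds\big)\,dy_2\wedge\dots\wedge dy_d$. For a large ball $\mathcal B$ we have $\tilde F=\Id$ near $\partial\mathcal B$, so Stokes' theorem gives
\[
\int_{\mathcal B}\tilde F^*d\omega=\int_{\partial\mathcal B}\tilde F^*\omega=\int_{\partial\mathcal B}\omega=\int_{\mathcal B}d\omega=1 .
\]
This is \eqref{eq:deg}.

By \eqref{eq:deg}, some point $x$ has $F(x)\in F(U)$ and $\det DF(x)>0$. A small neighborhood $U'$ of $x$ has $\det DF>0$, so it is disjoint from $U$, and $F$ maps it diffeomorphically onto an open subset of $F(U)$. Diffeomorphisms preserve null sets. Hence $g(y)\in U\cap U'$ for almost every $y\in F(U')$, a contradiction. \hfill$\square$

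\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:turn}.}

\underline{\it Step 1: The half-turn.} Let $M'=AM$ with $M(0)=I_2$. Put $c=(\alpha_++\alpha_-)/2$ and $h=S/(2\pi)>1$, so that $\alpha_\pm=c\pm h\theta'$. In the rotating frame, $P=R_{-\theta}M$ satisfies
\[
P'=(cI+\theta'G)P,\qquad G=\begin{pmatrix}h&1\\-1&-h\end{pmatrix}.
\]
Since $\theta(0)=0$ and $\theta(1)=\pi$, we obtain $M(1)=-\exp(\int_0^1c)\,e^{\pi G}$. The eigenvalues $\pm\sqrt{h^2-1}$ of $G$ are real and distinct, so $M(1)$ has two distinct negative eigenvalues. Choose $t\in(0,1)$ such that $-(1-t)/t$ lies strictly between them. Then $\det((1-t)I+tM(1))<0$.

\underline{\it Step 2: The endpoint map.} Let $T_n$ be the endpoint map for $f_n\gamma_3$. By \eqref{eq:b}, $|b_a|\le\sup|\nabla\log f_n|$, so $T_n-\Id$ is bounded. Every derivative of $f_n$ grows at most exponentially. So all spatial derivatives of $b$ are continuous on $[0,1]\times\R^3$, and $T_n$ is smooth. At the starting point of the given trajectory, the variational equation is block diagonal and gives
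\[
DT_n=\diag(M_n(1),k_n),\qquad M_n'=A_nM_n,\qquad M_n(0)=I_2 .
\]
Here $k_n>0$ is the exponential of the integral of the vertical block. By bounded convergence, $\int_0^1|A_n-A|\to0$, so Gr\"onwall's inequality gives $M_n(1)\to M(1)$. Hence $\det((1-t)I+tDT_n)<0$ at that point for all large $n$. By \eqref{eq:b}, the endpoint map for $(f_n\gamma_3)\otimes\gamma_{d-3}$ is $T_n\times\Id$, and Proposition~\ref{prop:fold} applies to it. \hfill$\square$

\section{Proof of Theorem~\ref{thm:nslc}}\label{app:lc}

Scaling the target multiplies $m$ and $L$ by a common factor, so we may assume $m<1<L$. Fix $m<\kappa<1<\Lambda<L$ with $\Lambda/\kappa>e^{4\pi}$. In \eqref{eq:A} take $\alpha_+=\beta_\kappa$ and $\alpha_-=\beta_\Lambda$, so that $S=\frac12\log(\Lambda/\kappa)>2\pi$. These functions are smooth near $[0,1]$, so $\theta$ extends to a smooth, compactly supported function on $\R$.

\underline{\it Step 1: The potential.} Let $B=\diag(\kappa-1,\Lambda-1)$. Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For $w\in\R^2$, put
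\[
\chi_n(w)=\chi\big(n^{-1}\log|w|\big),\qquad u_n(w)=\tfrac12\chi_n(w)\,w^\top Bw ,
\]
with $\chi_n(0)=1$. The function $u_n$ is smooth, even and compactly supported, and it equals $\frac12w^\top Bw$ for $|w|\le e^n$. Since $|w||\nabla\chi_n|+|w|^2|\nabla^2\chi_n|=O(1/n)$, we have
\begin{equation}\label{eq:hess}
\nabla^2u_n=\chi_nB+O(1/n)\qquad\text{uniformly on }\R^2 .
\end{equation}
Define
\[
U_n(x,z)=u_n\big(R_{-\theta(z/N)}x\big),\qquad V_n(x,z)=\tfrac12(|x|^2+z^2)+U_n(x,z),\qquad f_n\propto e^{-U_n}.
\]
Each derivative of $(x,s)\mapsto u_n(R_{-\theta(s)}x)$ is bounded, and each $z$-derivative of $U_n$ carries a factor $1/N$. We may therefore choose $N=N_n\ge n$ so large that $|\nabla\partial_zU_n|\le1/n$ everywhere. By \eqref{eq:hess}, $\nabla^2V_n$ is then uniformly within $O(1/n)$ of a matrix orthogonally similar to
\[
\diag(I_2+\chi_nB,\,1)=(1-\chi_n)I_3+\chi_n\diag(\kappa,\Lambda,1),
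\]
where $\chi_n$ is evaluated at $x$. The spectrum of this matrix lies in $[\kappa,\Lambda]$. So for large $n$ we have $mI\preceq\nabla^2V_n\preceq LI$, and $f_n\gamma_3\propto e^{-V_n}$ is axial.

\underline{\it Step 2: The posterior on the axis.} Fix $a\in(0,1)$ and $q=(0,N)$. The substitution $(x,z)=(R_{\theta(z/N)}w,z)$ preserves Lebesgue measure, and $|x|=|w|$. It turns the density \eqref{eq:post} into a multiple of
\[
\exp\Big(-u_n(w)-\frac{|w|^2}{2(1-a^2)}\Big)\cdot\exp\Big(-\frac{(z-aN)^2}{2(1-a^2)}\Big).
\]
So $\nu_{a,q}$ is the law of $(R_{\theta(Z/N)}W,Z)$, where $W$ is symmetric, $Z\sim\cN(aN,1-a^2)$, and $W$ and $Z$ are independent. Its mean is exactly $aq$. By \eqref{eq:Db}, $b_a(q)=0$ for every $a\in(0,1)$, so the trajectory from $q$ is constant. Its horizontal block is
\begin{equation}\label{eq:An}
A_n(a)=\E\Big[R_{\theta(Z/N)}\Big(\frac{a\Cov(W)}{(1-a^2)^2}-\frac{aI_2}{1-a^2}\Big)R_{-\theta(Z/N)}\Big].
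\end{equation}

\underline{\it Step 3: The limit.} As $n\to\infty$, the unnormalized density of $W$ converges pointwise to that of a Gaussian, and it is bounded by $e^{-\kappa|w|^2/2}$. By dominated convergence,
\[
\Cov(W)\to\Big(B+\frac{I_2}{1-a^2}\Big)^{-1}=\Big(\diag(\kappa,\Lambda)+\frac{a^2}{1-a^2}I_2\Big)^{-1}.
\]
By \eqref{eq:id}, the middle factor in \eqref{eq:An} tends to $\diag(\beta_\kappa(a),\beta_\Lambda(a))$. Also $Z/N\to a$ in probability. Hence $A_n(a)\to A(a)$. Lemma~\ref{lem:flow}(b) bounds $A_n$ uniformly, so Proposition~\ref{prop:turn} applies. The factor $\gamma_{d-3}$ contributes only the Hessian eigenvalue $1\in[m,L]$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:nsgmm}}\label{app:gmm}

By scaling, assume $\sigma=1$. Choose $r>0$ with $16\pi<4r^2<16\pi+\varepsilon$. In \eqref{eq:A} take $\alpha_+(a)=ar^2$ and $\alpha_-=0$, so that $S=r^2/2>2\pi$ and $\theta(a)=\pi a^2$.

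\underline{\it Step 1: The mixture.} Let $e_1=(1,0)^\top$, and let $f_n\gamma_3$ be the mixture with the $2n$ means
\[
\mu_{s,\pm}=\big(\pm rR_{\theta(s)}e_1,\;s/n\big),\qquad s\in\{1/n,2/n,\dots,1\},
\]
and with weights proportional to $e^{-ns^2/2}$. Then $4r^2\le\Dmax^2\le4r^2+n^{-2}$, so $K=2n$ and $\Dmax$ are as required for large $n$. The mixture is invariant under $(x,z)\mapsto(-x,z)$. The derivatives of $\log f_n$ are cumulants of laws on the finite set of means, so they are bounded. Hence the target is axial.

\underline{\it Step 2: The posterior on the axis.} Let $(0,z_a)$ be the trajectory from $(0,n^2)$. By Lemma~\ref{lem:flow}(c), its vertical velocity lies in $[0,1/n]$, so $0\le z_a-n^2\le1/n$. At $q=(0,z_a)$, the weight \eqref{eq:tilt} of $(s,\pm)$ does not depend on the sign, and it is proportional to
\[
\exp\Big(-\frac n2(s-a)^2+\xi_s\Big),\qquad \xi_s=\frac{as(z_a-n^2)}n-\frac{a^2s^2}{2n^2},\qquad|\xi_s|\le1 .
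\]
The horizontal part of $\mu_J$ therefore has mean zero. With $s$ drawn according to these weights,
\[
A_n(a)=\E\big[R_{\theta(s)}\diag(ar^2,0)R_{-\theta(s)}\big].
\]

\underline{\it Step 3: The limit.} Some grid point lies within $1/n$ of $a$, and its weight is at least $e^{-2}$. So for each $\tau>0$, a union bound gives $\mathbb P(|s-a|\ge\tau)\le e^3\,n\,e^{-n\tau^2/2}\to0$. Hence $A_n(a)\to A(a)$. Since $|A_n|\le r^2$, Proposition~\ref{prop:turn} applies. The product with $\gamma_{d-3}$ is again a mixture \eqref{eq:gmm}, with the same $K$ and $\Dmax$. \hfill$\square$

\end{document}
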